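# Minimax Optimal Fictitious Play Policy Optimization for Zero-Sum Markov Games with General Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A player faces an adversarial opponent in an unknown episodic Markov game, sees the opponent's policy after each episode, and competes with the best Markov policy in hindsight. There are $K$ episodes of length $H$, $S$ states, $A$ actions for the player and $B$ for the opponent. Qiu et al. (2021) proved regret $\widetilde O(\sqrt{H^4S^2AK}+\sqrt{H^2SABK})$ for single-controller transitions, and a similar bound for factored ones. For general transitions the best known bound is $\widetilde O(\sqrt{H^4S^2ABK})$. We show that the minimax regret for general transitions is
$$\widetilde\Theta\Big(\min\Big\{HK,\ \sqrt{H^3S^2A\min\{B,H\}\,K}\Big\}\Big).$$
This holds for all $K$ when $B\le H$, and for $K\ge H^2S^2AB^2$ otherwise, provided $S$ and $H$ exceed logarithmic thresholds. Thus, for large $K$, the first term of Qiu et al. is attainable without any transition structure, and it is optimal once $B\ge H$. The result is statistical. Our algorithm takes exponential time, and the general problem is known to be computationally hard.

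## 1 Introduction

To exploit a changing opponent in a Markov game, a player needs small regret against the best fixed policy in hindsight. If only the opponent's actions are observed, this regret can grow linearly for exponentially many episodes [2]. Qiu, Wei, Ye, Wang and Yang [1] studied a fictitious play protocol in which the opponent's policy is disclosed after each episode. They obtained $\sqrt K$ regret when one player controls the transition, or when each player controls an independent component of the state. Liu, Wang and Jin [2] removed these assumptions at the price of a factor $\sqrt B$ in the main term. The only applicable lower bound we know is the single-agent bound $\Omega(\sqrt{H^3SAK})$ [3], so the dependence on $S$, $B$ and $H$ has remained undetermined. This leads to our question:

> *What is the optimal regret under fictitious play when both players influence the transition?*

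The table gives our answer, with logarithmic factors omitted.

| Result | Transition | Regret |
|---|---|---|
| Qiu et al. [1] | single-controller | $\sqrt{H^4S^2AK}+\sqrt{H^2SABK}$ |
| Qiu et al. [1] | factored, $S=S_1S_2$ | $\sqrt{H^4(S_1^2A+S_2^2B)K}+\sqrt{H^2SABK}$ |
| Liu et al. [2] | general | $\sqrt{H^4S^2ABK}$ |
| **Theorem 4.1** | general | $\sqrt{H^4S^2AK}+H^3S^2AB$ |
| **Theorem 4.2** | general | $\sqrt{H^3S^2ABK}$ |
| **Theorem 5.1** (lower bound) | general | $\min\{HK,\sqrt{H^3S^2A\min\{B,H\}K}\}$ |

For large $K$ we lower the upper bound by a factor $\sqrt{\max\{B,H\}}$ and raise the lower bound by a factor $\sqrt{S\min\{B,H\}}$, so that the two meet.

Optimistic evaluation pays a bonus at every state and joint action, which is the source of the factor $\sqrt B$. Our algorithm uses the current trajectory to estimate how much it has overvalued each policy, and subtracts this estimate. The remaining bias is a product of two estimation errors, and its sum is polylogarithmic in $K$. The variance of the estimate does not depend on $B$, because all candidate policies face the same opponent policy.

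For the lower bound we build a game in which one Markov policy can store the solutions of up to $\widetilde\Omega(SH)$ bandit problems. The opponent keeps posing new problems by using the part of the transition kernel that the player has not yet learned. It does so with policies whose disclosure says nothing about the best arm.

## 2 Related Work

The closest works are [1] and [2]. Liu et al. [2] run exponential weights over policies with optimistic evaluation, and we use the same outer loop. They write their bound as $\widetilde O(\sqrt{H^4S^2AK})$, where their $A$ counts joint actions and equals our $AB$. They also allow history-dependent opponent policies, whereas we keep the Markov opponent policies of [1]. They prove that sublinear regret is computationally hard even with a known model and disclosed policies; see also [4]. Zhan et al. [5] treat function approximation. Tian et al. [6] and J. Liu et al. [7] study weaker Nash-value benchmarks with unobserved opponent actions. Schlisselberg et al. [8] study transitions that are adversarial at a few steps, with regret exponential in the number of such steps.

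A player who alone controls its own state faces an MDP with adversarial rewards. There the bound $\widetilde O(\sqrt{H^4S^2AK})$ of Jin et al. [9] was recently improved to the optimal leading term $\widetilde O(\sqrt{H^3SAK})$ for reward sequences fixed in advance [10, 11], following [12, 13]. In that special case these results are sharper than ours. Theorem 5.1 shows that the saving of $\sqrt S$ is impossible against an adaptive opponent with two actions that affect the transition.

Our correction is a doubly robust estimator with occupancy ratios [14, 15]. Li and Tsuchiya [10] also feed temporal-difference errors to an online learner and cut trajectories at rarely seen transitions. They work in adversarial MDPs, where the comparator's occupancy measure is the same in every episode. We further use upper occupancy bounds [9], implicit exploration [16], the variance bonus of Exp4.P [17], total variance bounds [18] and coverability [19]. The lower bound uses a Bloom filter [20], butterfly routing and the bandit argument of [21]. Its use of adaptivity is similar in spirit to lower bounds for adaptive data analysis [22].

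## 3 Background and Preliminaries

### 3.1 Notations and Setups

A Markov game (MG) has states $\mathcal S$, action sets $\mathcal A$ and $\mathcal B$ for Players 1 and 2, horizon $H$ and a fixed initial state $s_1$. We write $z=(h,s,a,b)$, and $z_h=(h,s_h,a_h,b_h)$ along a trajectory. Given the past and $z_h$, the next state has law $P(\cdot|z_h)$ and Player 1's reward $R_h\in[0,1]$ has mean $r(z_h)$. Player 1 knows neither $P$ nor $r$. We put $Pf(z)=\sum_{s'}P(s'|z)f(s')$.

**Fictitious Play.** In episode $k$ the players simultaneously choose policies $\mu^k$ and $\nu^k$. The policy $\nu^k$ is Markov. It may depend on the game, on Player 1's algorithm and on all earlier episodes, but not on Player 1's random draws in episode $k$. Player 1 observes the states, both actions and the realized rewards, and then observes $\nu^k$.

**Value Function.** For Markov policies, $V^{\mu,\nu}_{H+1}=0$ and
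$$Q^{\mu,\nu}(z)=r(z)+PV^{\mu,\nu}_{h+1}(z),\qquad V_h^{\mu,\nu}(s)=\sum_{a,b}\mu_h(a|s)\nu_h(b|s)Q^{\mu,\nu}(h,s,a,b).$$
For a history-dependent $\mu$, $V_1^{\mu,\nu}(s_1)$ is likewise the expected total reward.

**Regret and Optimality Gap.** For a finite class $\Pi$ of Markov policies,
$$\mathrm{Regret}_1(K)=\max_{\mu\in\Pi}\sum_{k=1}^K\big[V_1^{\mu,\nu^k}(s_1)-V_1^{\mu^k,\nu^k}(s_1)\big].$$
By default, $\Pi$ consists of the $A^{SH}$ deterministic Markov policies. The sum is affine in each $\mu_h(\cdot|s)$, so this equals the regret against all Markov policies used in [1]. We define $\mathrm{Regret}_2(K)$ symmetrically with rewards $1-R_h$, and $\mathrm{Gap}(K)$ as the sum of the two regrets.

### 3.2 General Transition Models

We make no assumption on $P$. Let $w^{\mu,\nu}(z)$ be the probability of visiting $z$. Call $C\ge1$ a *coverage bound* if
$$\sum_z\max_{\mu\in\Pi}w^{\mu,\nu}(z)\le C\quad\text{for every }\nu\text{ that Player 2 may use.}\tag{1}$$
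Since $w^{\mu,\nu}(h,s,a,b)\le\nu_h(b|s)$, the value $C=HSA$ is a coverage bound in every game.

## 4 MG with General Transition

**Algorithm for Player 1.** The algorithm has a *corrected* mode, in which $C$ is a coverage bound, and a *plain* mode, in which we set $C=1$. For $\delta\in(0,1)$ let
$$L=\log\frac{4HS^2ABK}{\delta},\qquad \Lambda=\log\frac{|\Pi|}{\delta},\qquad \eta=\frac1{3H}\sqrt{\frac{\Lambda}{CK}},\qquad\gamma=\eta H^2.$$
The algorithm keeps a distribution $p_k$ on $\Pi$. We describe episode $k$ and drop the index $k$ where possible.

Let $n(z)$ and $n(z,s')$ count visits and transitions in episodes *before* $k$. Let $\widehat P$ and $\widehat r$ be the corresponding empirical averages, equal to zero if $n(z)=0$. With $L/0=\infty$, put
$$u(z)=\min\Big\{1,\frac{SL}{n(z)}\Big\},\qquad \xi(z,s')=\min\Big\{1,\sqrt{\frac{L}{n(z,s')}}\Big\}.$$
Let $\mathcal P(z)$ be the set of distributions $q$ on $\mathcal S$ with $|q(s')^{1/2}-\widehat P(s'|z)^{1/2}|\le\sqrt{L/n(z)}$ for all $s'$. Each $\mu\in\Pi$ is evaluated optimistically by $\overline V^\mu_{H+1}=0$ and
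$$\begin{aligned}\overline Q^\mu(z)&=\min\big\{1,\widehat r(z)+\sqrt{L/n(z)}\big\}+\max_{q\in\mathcal P(z)}\langle q,\overline V^\mu_{h+1}\rangle,\\ \overline V_h^\mu(s)&=\sum_{a,b}\mu_h(a|s)\nu_h^k(b|s)\overline Q^\mu(h,s,a,b).\end{aligned}\tag{2}$$
Both quantities lie in $[0,H-h+1]$.

Call a transition $(z,s')$ *settled* if $\xi(z,s')\le1/(8H)$. On settled transitions put $P^\pm=(1\pm\xi)^2\widehat P$, and elsewhere put $P^\pm=0$. Define
$$w^{\mu,\pm}(z)=\sum_{z_1,\dots,z_h:\ z_h=z}\ \prod_{t\le h}\mu_t(a_t|s_t)\nu_t^k(b_t|s_t)\prod_{t<h}P^\pm(s_{t+1}|z_t),\tag{3}$$
where the paths start at $s_1$. Let $w^\pm=\sum_\mu p_k(\mu)w^{\mu,\pm}$ and $m(z)=\max_{\mu\in\Pi}w^{\mu,-}(z)$. In corrected mode, with $0/0=0$, set
$$\rho^\mu(z)=\mathbf 1\Big\{u(z)\le\frac1{256H}\Big\}\frac{w^{\mu,-}(z)}{w^+(z)+\gamma m(z)}.\tag{4}$$
In plain mode set $\rho^\mu=0$.

On the trajectory of episode $k$, let $\chi_h$ be the indicator that the first $h-1$ transitions are settled. The correction and its variance bound are
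$$X_k^\mu=\sum_{h=1}^H\chi_h\rho^\mu(z_h)\big[\overline Q^\mu(z_h)-R_h-\overline V^\mu_{h+1}(s_{h+1})\big],\qquad v_k^\mu=H^2\sum_zw^{\mu,-}(z)\rho^\mu(z).\tag{5}$$

> **Algorithm 1: Corrected Optimistic Policy Optimization**
>
> Let $p_1$ be uniform on $\Pi$. For $k=1,\dots,K$:
> 1. Draw $\mu^k\sim p_k$ and play it. Observe the trajectory, the rewards and $\nu^k$.
> 2. *Policy evaluation.* For each $\mu\in\Pi$, use (2)–(5) to compute $Y_k^\mu=\overline V_1^\mu(s_1)-X_k^\mu+\eta v_k^\mu$.
> 3. *Policy improvement.* Set $p_{k+1}(\mu)\propto p_k(\mu)\exp(\eta Y_k^\mu)$.
> 4. Add the episode to the counts and empirical averages.

An episode takes time $|\Pi|\cdot\mathrm{poly}(S,A,B,H)$.

**Algorithm for Player 2.** Player 2 runs Algorithm 1 with the roles exchanged and rewards $1-R_h$.

### 4.1 Theoretical Results

**Theorem 4.1.** *For every game and every opponent, with probability at least $1-5\delta$, the corrected mode satisfies*
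$$\mathrm{Regret}_1(K)\le11H\sqrt{CK\Lambda}+3300\,H^3S^2ABL^2.$$
*With the default class and $C=HSA$, this is $\widetilde O(\sqrt{H^4S^2AK}+H^3S^2AB)$.*

The first term does not depend on $B$, even logarithmically. In the factored model of [1], policies see only their owner's component of the state. There $\log|\Pi|=HS_1\log A$, and $C=HS_1A$ is a coverage bound. Only the term $\sqrt{H^4S_1^2AK}$ of the bound in [1] then remains at order $\sqrt K$.

**Theorem 4.2.** *For every game and every opponent, with probability at least $1-5\delta$, the plain mode satisfies*
$$\mathrm{Regret}_1(K)\le11H\sqrt{K\Lambda}+42L\sqrt{H^3S^2ABK}.$$
*With the default class, this is $\widetilde O(\sqrt{H^3S^2ABK})$.*

Applying Theorem 4.1 to each player gives the following.

**Corollary 4.3.** *If both players run the corrected mode with independent randomness, then with probability at least $1-10\delta$, $\mathrm{Gap}(K)=\widetilde O(\sqrt{H^4S^2(A+B)K}+H^3S^2AB)$.*

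## 5 Lower Bounds for MG with General Transition

We construct a random game and a random opponent. Actions are numbered from $0$. Assume that
$$A,B\ge2,\qquad S\ge c_0\log(HA),\qquad H\ge c_0\log^2(HS),\tag{6}$$
where $c_0$ is a large absolute constant. Put
$$\ell=\lfloor\log_2(S-3)\rfloor,\quad d=2^{\ell-1},\quad J=\lceil\log_2(100H)\rceil,\quad G=\Big\lfloor\frac{H}{2(J+2)(\ell+1)}\Big\rfloor,$$
$$N=2dGA,\qquad M_0=\Big\lfloor\frac{dG}{50(\ell+1)}\Big\rfloor.$$
By (6), $G\ge1$ and $d\ge200\log N$. These imply $1\le M_0\le N/100$. Fix an integer $1\le M\le\min\{dB,M_0\}$, and let
$$T=\lceil K/M\rceil,\qquad\epsilon=\tfrac1{100}\min\{1,\sqrt{N/T}\}.$$

**The game.** The states are the $2d$ strings in $\{0,1\}^\ell$ and three states *idle*, *win* and *lose*. Any further states are unreachable. We also identify the strings with pairs $(e,\omega)\in[d]\times\{\pm1\}$. The initial state is $0^\ell$, and *win* and *lose* are absorbing.

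An *arm* is a triple $i=(g,y,a)\in[G]\times\{0,1\}^\ell\times\mathcal A$, so there are $N$ arms. For each arm $i$ and each $b\in\mathcal B$, draw an independent uniform *row* $\theta_{i,b}\in\{\pm1\}^d$.

A player *writes* a string in $\ell$ steps: at the $t$-th of these steps, bit $t$ of the state is replaced by the parity of that player's action. An episode begins with $G$ blocks of $(J+2)(\ell+1)$ steps each. Block $g$ runs as follows.

1. *Tests.* The following is repeated $J$ times. Player 2 writes a string. Then, in one step, an odd action of Player 1 keeps the state and an even action moves it to *idle*.
2. *Routing.* Player 2 writes a string, and then Player 1 writes a string.
3. *Pull.* At state $y$, the actions $(a,b)$ pull arm $i=(g,y,a)$. The next state is $(e,\omega)$ with probability $(1+\epsilon\omega\theta_{i,b}(e))/(2d)$.
4. *Label.* An odd action of Player 2 leads to *win*, and an even action to *lose*.

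The state *idle* persists until the last step of the block, when it returns to $0^\ell$. After the blocks, the state is frozen. So at most one arm is pulled per episode. Rewards are zero except in the last $H'=\lceil H/2\rceil$ steps. There the reward is $1$ at *win*, $0$ at *lose* and $1/2$ elsewhere.

**The opponent.** Phase $j\in[M]$ consists of the episodes $(j-1)T<k\le\min\{jT,K\}$. For each phase, draw independently and uniformly a *target* arm $i_j=(g_j,y_j,a_j)$ and *addresses* $x_{j,g,t}\in\{0,1\}^\ell$ for $g\le G$ and $t\le J+1$. Let $b_j=j\bmod B$.

Player 2 uses one deterministic Markov policy throughout phase $j$. In block $g$ it writes $x_{j,g,1},\dots,x_{j,g,J+1}$ in this order, and it plays $b_j$ at the pull. At the label step it sends $(e,\omega)$ to *win* exactly when $\omega=\phi_j(e)$, for a vector $\phi_j\in\{\pm1\}^d$ defined next. Elsewhere it plays $0$.

At the start of phase $j$, call the rows $(i_{j'},b_{j'})$ with $j'<j$ *exposed*. Let $W_{i,b}(e)$ be the sum of $\omega$ over all earlier pulls of $(i,b)$ with outcome of the form $(e,\omega)$. Put
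$$\bar\theta_{i,b}(e)=\begin{cases}\theta_{i,b}(e)&\text{if }(i,b)\text{ is exposed},\\ \tanh\big(W_{i,b}(e)\operatorname{artanh}\epsilon\big)&\text{otherwise.}\end{cases}$$
Independently for each $e$, with $\theta=\theta_{i_j,b_j}(e)$ and $\bar\theta=\bar\theta_{i_j,b_j}(e)$, set
$$\phi_j(e)=\theta\ \text{ with probability }\min\Big\{1,\frac1{1+\theta\bar\theta}\Big\},\qquad\phi_j(e)=-\theta\ \text{ otherwise.}\tag{7}$$
We will see that $\phi_j$ is strongly correlated with the target row. Yet, given Player 1's information, it is uniformly distributed whichever arm is the target.

### 5.1 Theoretical Results

In this subsection Player 1 may use any algorithm, including one that plays history-dependent policies.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, under (6), for every $K$ and every algorithm there are a game and an opponent with*
$$\mathbb E\,\mathrm{Regret}_1(K)\ge c\min\Big\{HK,\ \frac{\sqrt{H^3S^2A\min\{B,H\}K}}{\log^{5/2}(HS)}\Big\}.$$
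*If the opponent's policies must be fixed in advance, the same holds with $S\min\{B,SH\}$ in place of $S^2\min\{B,H\}$.*

The next statement shows that the additive term in Theorem 4.1 cannot simply be deleted.

**Proposition 5.2.** *If $S,A,H\ge2$, then for every algorithm there are a game and an opponent with $\mathbb E\,\mathrm{Regret}_1(K)\ge\frac H4\min\{K,B,2^{\lfloor H/2\rfloor-1}\}$.*

Now take $\delta=1/(5K)$. Use the plain mode if $B\le H$ and the corrected mode otherwise. Since $H^3S^2AB\le\sqrt{H^4S^2AK}$ for $K\ge H^2S^2AB^2$, we obtain the minimax rate.

**Corollary 5.3.** *Assume (6), and assume that $B\le H$ or $K\ge H^2S^2AB^2$. Then the minimax expected regret is*
$$\widetilde\Theta\Big(\min\Big\{HK,\sqrt{H^3S^2A\min\{B,H\}K}\Big\}\Big).$$

## 6 Theoretical Analysis

### 6.1 Proofs of Theorems 4.1 and 4.2

*Proof.* If $\Lambda>CK$, both bounds exceed $HK$. So assume $\Lambda\le CK$, which gives $\eta H\le1/3$.

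Let $\mathbb E_k$ denote expectation given the episodes before $k$ and $\nu^k$. Under this conditioning $\mu^k\sim p_k$, while the quantities in (2)–(4) and $v_k^\mu$ are fixed. Define
$$V_k^\mu=V_1^{\mu,\nu^k}(s_1),\qquad F_k^\mu=\overline V_1^\mu(s_1)-\mathbb E_kX_k^\mu,\qquad\Gamma_k=\mathbb E_k\sum_{h=1}^H\big[u(z_h)+\xi(z_h,s_{h+1})^2\big].$$
Viewing $V_k$ and $F_k$ as vectors indexed by $\Pi$, we have
$$\mathrm{Regret}_1(K)=\underbrace{\max_\mu\sum_k\big[V_k^\mu-\langle p_k,F_k\rangle\big]}_{\mathrm{Err}(1)}+\underbrace{\sum_k\langle p_k,F_k-V_k\rangle}_{\mathrm{Err}(2)}+\underbrace{\sum_k\big[\langle p_k,V_k\rangle-V_k^{\mu^k}\big]}_{\mathrm{Err}(3)}.$$
By Azuma–Hoeffding, $\mathrm{Err}(3)\le H\sqrt{K\Lambda}$ with probability at least $1-\delta$. Intersect this event with those of Lemmas A.1, A.6 and A.7. The intersection has probability at least $1-5\delta$, and on it
$$\mathrm{Err}(1)\le\frac{2\Lambda}\eta+11\eta H^2CK,\qquad\sum_k\Gamma_k\le12HS^2ABL^2.$$
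In corrected mode, Lemma A.5 gives
$$\mathrm{Err}(2)\le\eta H^2CK+272H^2\sum_k\Gamma_k\le\eta H^2CK+3300H^3S^2ABL^2.$$
In plain mode, Lemma A.2 and Jensen's inequality give
$$\mathrm{Err}(2)\le12H\sum_k\sqrt{\Gamma_k}\le42L\sqrt{H^3S^2ABK}.$$
Since $2\Lambda/\eta+12\eta H^2CK=10H\sqrt{CK\Lambda}$, both theorems follow. ∎

### 6.2 Proofs of Theorem 5.1 and Proposition 5.2

*Proof of Theorem 5.1.* Expectations include the random game and opponent. Put $f_j(i)=\langle\theta_{i,b_j},\phi_j\rangle/d\in[-1,1]$, and put $f_j(\varnothing)=0$ for an episode without a pull. In phase $j$, pulling $i$ has expected total reward $H'(1+\epsilon f_j(i))/2$. The same formula holds for $i=\varnothing$.

Lemma B.4 gives one Markov policy $\mu^*$ that pulls $i_j$ in phase $j$ with probability at least $0.97$. By Lemma B.2, $\mathbb Ef_j(i_j)\ge0.96$. So the arm pulled by $\mu^*$ has expected $f_j$-value at least $0.96-2(0.03)=0.9$. By Lemma B.3, the arm pulled by Player 1 in any episode of the phase has expected $f_j$-value at most $0.13$. Hence
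$$\mathbb E\,\mathrm{Regret}_1(K)\ge0.77\,KH'\epsilon/2\ge HK\epsilon/6.$$
Either $T=1$ or $T\le2K/M$. In both cases the right side is at least $\frac H{600}\min\{K,\sqrt{NMK/2}\}$. Some fixed choice of the rows and of the opponent's random draws attains this average.

Up to absolute constants, $N\gtrsim HSA/\log^2(HS)$, $M_0\gtrsim HS/\log^3(HS)$ and $d\gtrsim S$. Taking $M=\min\{dB,M_0\}$ proves the first claim.

For the second, take $M=\min\{B,M_0\}$. The actions $b_j$ are then distinct, so $\bar\theta_{i_j,b_j}=0$ and $\phi_j=\theta_{i_j,b_j}$. The opponent's policies therefore do not depend on the play. ∎

*Proof of Proposition 5.2.* We adapt the combination lock of [6]. Let $t=\lfloor H/2\rfloor$, use the states $0,1$, and start at $0$. Draw a uniform $x\in\{0,1\}^t$. For each $b$, put $y_{b,1}=0$ and $y_{b,t+1}=1$, and draw $y_{b,2},\dots,y_{b,t}$ as independent uniform bits. At step $h\le t$, the next state is $y_{b,h+1}$ if $(s,a)=(y_{b,h},x_h)$, and $1-y_{b,h+1}$ otherwise. These steps have no reward. Afterwards the state is frozen and equals the reward.

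Player 2 plays $k\bmod B$ throughout episode $k$. The policy $a_h=x_h$ then earns the maximal return $H-t\ge H/2$ in every episode, and every other sequence of first $t$ actions earns $0$.

Let $K_0$ be the minimum in the statement. In each of the first $K_0$ episodes, $s_2,\dots,s_t$ are fresh uniform bits, independent of $x$. Until its first success, Player 1 thus learns only that its guesses were wrong. It succeeds within $K_0$ episodes with probability at most $K_0/2^t\le1/2$. Averaging over games proves the claim. ∎

## 7 Conclusion and Discussion

For general transitions, the minimax regret under fictitious play is $\widetilde\Theta(\sqrt{H^3S^2A\min\{B,H\}K})$ for large $K$. Our proofs never use Player 2's payoff. They therefore apply to general-sum games with many players, after merging the opponents into one, and the first term of Theorem 4.1 does not grow with the number of opponents.

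Three questions remain open. For $B>H$ and $K<H^2S^2AB^2$, our bounds need not match. For opponents fixed in advance, they match only when $B$ is at least of order $SH$. Finally, the algorithms of [1] run in polynomial time, and it would be useful to know exactly which transition structures allow this.

## Appendix A: Proofs for Section 4

**Lemma A.1.** *With probability at least $1-\delta$, the following event $\mathcal E$ holds. For all $k,z,s'$,*
$$\big|\widehat P(s'|z)^{1/2}-P(s'|z)^{1/2}\big|\le\sqrt{L/n(z)},\qquad|\widehat r(z)-r(z)|\le\sqrt{L/n(z)}.\tag{8}$$

*Proof.* The successive next states observed at $z$ can be realized as an i.i.d. sequence. Let $\hat p$ be the frequency of $s'$ among the first $n$ of them, and let $p=P(s'|z)$. Chernoff's bound gives $\Pr(n\,\mathrm{kl}(\hat p,p)>L)\le2\exp(-L)$, and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. For the first $n$ rewards at $z$, Azuma–Hoeffding gives failure probability at most $2\exp(-2L)$. A union bound gives $HSABK(2S+2)\exp(-L)\le\delta$. ∎

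In Lemmas A.2–A.5 we fix an episode $k$ in which (8) holds. This condition depends only on earlier episodes. We write $w^\mu=w^{\mu,\nu^k}$ and $\xi_h=\xi(z_h,s_{h+1})$. We write $\mathbb E^\mu$ for expectation under $(\mu,\nu^k)$ in the true game. The *surplus* is
$$\beta^\mu(z)=\overline Q^\mu(z)-r(z)-P\overline V^\mu_{h+1}(z).$$
Unrolling the Bellman equations gives
$$\overline V_h^\mu(s)-V_h^{\mu,\nu^k}(s)=\mathbb E^\mu\Big[\sum_{t\ge h}\beta^\mu(z_t)\,\Big|\,s_h=s\Big].\tag{9}$$

**Lemma A.2.** *We have $0\le\beta^\mu(z)\le8H\sqrt{u(z)}$. With $U_h^\mu(s)=\mathbb E^\mu[\sum_{t\ge h}u(z_t)\mid s_h=s]$, we also have*
$$\overline V_h^\mu(s)-V_h^{\mu,\nu^k}(s)\le12H\sqrt{U_h^\mu(s)}.$$

*Proof.* We drop $\mu$ from the notation. By (8), $P(\cdot|z)\in\mathcal P(z)$, and the reward term in (2) lies between $r(z)$ and $r(z)+2\sqrt{u(z)}$. In particular $\beta\ge0$.

Let $p=P(\cdot|z)$ and $q\in\mathcal P(z)$. Then $\sum_{s'}(\sqrt q-\sqrt p)^2\le\min\{2,4SL/n(z)\}\le4u(z)$. Let $f=\overline V_{h+1}-P\overline V_{h+1}(z)$ and $\sigma(z)^2=\langle p,f^2\rangle$. Write
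$$q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2.$$
Cauchy–Schwarz and $|f|\le H$ give $\langle q-p,\overline V_{h+1}\rangle=\langle q-p,f\rangle\le4\sigma\sqrt u+4Hu$. Since $\sigma\le H/2$,
$$\beta\le(4\sigma+2)\sqrt u+4Hu\le8H\sqrt u.\tag{10}$$

Now take expectations given $s_h=s$. By Jensen's inequality, $\mathbb E\overline V_t(s_t)^2\le\mathbb E\overline Q(z_t)^2$. Also $\overline V_{H+1}=0$ and $0\le P\overline V_{t+1}\le\overline Q\le H$. Therefore
$$\begin{aligned}\mathbb E\sum_{t\ge h}\sigma(z_t)^2&\le\mathbb E\sum_{t\ge h}\big[\overline Q(z_t)^2-(P\overline V_{t+1}(z_t))^2\big]\\&\le2H\,\mathbb E\sum_{t\ge h}\big[\overline Q(z_t)-P\overline V_{t+1}(z_t)\big]=2H\overline V_h(s)\le2H^2.\end{aligned}$$
Put $U=U_h(s)$. By (10) and Cauchy–Schwarz, (9) is at most $(4\sqrt2H+2\sqrt H)\sqrt U+4HU$. This is at most $12H\sqrt U$ if $U\le1$. If $U>1$, use that (9) is at most $H$. ∎

Let $P^\circ$ equal $P$ on settled transitions and $0$ elsewhere, and define $w^{\mu,\circ}$ from $P^\circ$ as in (3). Let $w$, $w^\circ$ and $\rho$ be the $p_k$-averages of $w^\mu$, $w^{\mu,\circ}$ and $\rho^\mu$. Then $w(z)=\mathbb E_k\mathbf 1\{z_h=z\}$ and $w^\circ(z)=\mathbb E_k[\chi_h\mathbf 1\{z_h=z\}]$.

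**Lemma A.3.** *We have $w^{\mu,-}\le w^{\mu,\circ}\le\min\{w^\mu,w^{\mu,+}\}$, and*
$$\sum_z\big(w^+(z)-w^-(z)\big)\sqrt{u(z)}\le4H\Gamma_k.$$

*Proof.* On a settled transition, $\sqrt{L/n(z)}=\xi\widehat P^{1/2}$. So (8) gives $P^-\le P^\circ\le P^+$, which proves the first claim.

For $\xi\le1/8$ we have $(1+\xi)^2/(1-\xi)^2\le\exp(5\xi)$. On a path of settled transitions, $\Xi=\sum_{t<h}\xi_t\le1/8$. Hence, along that path,
$$\prod P^+-\prod P^-\le(\exp(5\Xi)-1)\prod P^-\le8\,\Xi\prod P.$$
Other paths contribute nothing to $w^\pm$. Summing over paths and averaging over $p_k$, the sum in the lemma is at most
$$8\,\mathbb E_k\Big[\Big(\sum_h\xi_h\Big)\Big(\sum_h\sqrt{u(z_h)}\Big)\Big]\le4H\,\mathbb E_k\sum_h\big[\xi_h^2+u(z_h)\big]=4H\Gamma_k.\qquad∎$$

**Lemma A.4.** *In either mode, $|\eta X_k^\mu|\le1$ and $\eta v_k^\mu\le H$, even if (8) fails. Under (8),*
$$V_k^\mu\le F_k^\mu\le H,\qquad\mathbb E_k(X_k^\mu)^2\le v_k^\mu,\qquad\langle p_k,v_k\rangle\le H^2C.$$

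*Proof.* In plain mode $X_k^\mu=v_k^\mu=0$, and the claims follow from (9) and $\beta^\mu\ge0$.

Consider corrected mode. We have $\rho^\mu\le1/\gamma$, and each bracket in (5) has absolute value at most $H$. Also $\sum_zw^{\mu,-}(z)\le H$, because $P^-\le\widehat P$. This gives the first two bounds.

By Lemma A.3,
$$w^\circ\rho^\mu\le w^{\mu,-}\le w^{\mu,\circ}\le w^\mu.\tag{11}$$
Given $\mu^k$ and the trajectory up to $z_h$, the $h$-th bracket in (5) has mean $\beta^\mu(z_h)$ and variance at most $H^2/4$. Thus
$$\mathbb E_kX_k^\mu=\sum_zw^\circ\rho^\mu\beta^\mu.\tag{12}$$
By (9) and (11), this lies in $[0,\overline V_1^\mu(s_1)-V_k^\mu]$, which gives the bounds on $F_k^\mu$.

Write $X_k^\mu=X'+X''$ with $X'=\sum_h\chi_h\rho^\mu(z_h)\beta^\mu(z_h)$, and put $\Sigma=\sum_zw^\circ(\rho^\mu)^2$. The terms of $X''$ are martingale differences, so $\mathbb E_k(X'')^2\le H^2\Sigma/4$. Wherever $\rho^\mu>0$, Lemma A.2 and the indicator in (4) give $(\beta^\mu)^2\le H/4$. By Cauchy–Schwarz over $h$, $\mathbb E_k(X')^2\le H^2\Sigma/4$ as well. Hence $\mathbb E_k(X_k^\mu)^2\le H^2\Sigma$, which is at most $v_k^\mu$ by (11).

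Finally, $\rho\le1$ because $w^-\le w^+$, and $\sum_zm(z)\le C$ by (1) and (11). So $\langle p_k,v_k\rangle\le H^2\sum_zm\rho\le H^2C$. ∎

**Lemma A.5.** *In corrected mode, $\langle p_k,F_k-V_k\rangle\le\eta H^2C+272H^2\Gamma_k$.*

*Proof.* By (9) and (12), the left side equals
$$\underbrace{\sum_\mu p_k(\mu)\sum_z(w^\mu-w^{\mu,\circ})\beta^\mu}_{\mathrm{Term(I)}}+\underbrace{\sum_\mu p_k(\mu)\sum_z(w^{\mu,\circ}-w^\circ\rho^\mu)\beta^\mu}_{\mathrm{Term(II)}}.$$

Let $\kappa$ be the first step with an unsettled transition, or $H$ if there is none. Then $\mathrm{Term(I)}=\mathbb E_k\sum_{h>\kappa}\beta^{\mu^k}(z_h)$. An unsettled transition has $64H^2\xi^2\ge1$, so $\mathbb E_k\mathbf 1\{\kappa<H\}\le64H^2\Gamma_k$. Also $\mathbb E_k\sum_{h>\kappa}u(z_h)\le\Gamma_k$. The Markov property at step $\kappa+1$, Lemma A.2 and Cauchy–Schwarz give
$$\mathrm{Term(I)}\le12H\,\mathbb E_k\Big[\mathbf 1\{\kappa<H\}\sqrt{U^{\mu^k}_{\kappa+1}(s_{\kappa+1})}\Big]\le96H^2\Gamma_k.$$

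The coefficients of $\beta^\mu$ in Term(II) are nonnegative by (11). So Lemma A.2 gives
$$\mathrm{Term(II)}\le8H\sum_zw^\circ(1-\rho)\sqrt u.$$
If $u(z)>1/(256H)$, then $\sqrt u\le16\sqrt H\,u$. These $z$ contribute at most $128H^2\Gamma_k$. For the other $z$ with $w^\circ(z)>0$, we use $w^\circ\le w^+$ to get
$$w^\circ(1-\rho)=w^\circ\,\frac{w^+-w^-+\gamma m}{w^++\gamma m}\le w^+-w^-+\min\{w^\circ,\gamma m\}.$$
By Lemma A.3, the part $w^+-w^-$ contributes at most $32H^2\Gamma_k$. The minimum is at most $\sqrt{\gamma mw}$. By Cauchy–Schwarz it contributes at most $8H\sqrt{\gamma C\Gamma_k}\le\gamma C+16H^2\Gamma_k$. The lemma follows from $96+128+32+16=272$ and $\gamma=\eta H^2$. ∎

**Lemma A.6.** *With probability at least $1-\delta$, $\sum_k\Gamma_k\le12HS^2ABL^2$.*

*Proof.* Let $\widehat\Gamma_k\in[0,2H]$ be the realized sum whose conditional mean is $\Gamma_k$. Each $z$ is visited at most once per episode. For $x\ge1$, we have $\sum_{n=0}^{K-1}\min\{1,x/n\}\le x(2+\log K)\le2xL$. Apply this with $x=SL$ to each $z$, and with $x=L$ to each $(z,s')$. We get $\sum_k\widehat\Gamma_k\le4HS^2ABL^2$.

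Since $\exp(-x)\le1-x/2$ on $[0,1]$, we have $\mathbb E_k\exp\big(\Gamma_k/(4H)-\widehat\Gamma_k/(2H)\big)\le1$. By Markov's inequality, $\sum_k\Gamma_k\le2\sum_k\widehat\Gamma_k+4H\log(1/\delta)$ with probability at least $1-\delta$. ∎

**Lemma A.7.** *Suppose $\eta H\le1/3$. On $\mathcal E$, outside an event of probability at most $2\delta$, we have $\mathrm{Err}(1)\le2\Lambda/\eta+11\eta H^2CK$.*

*Proof.* We always have $|\eta X_k^\mu|\le1$, and $\exp(x)\le1+x+x^2$ on $[-1,1]$. Hence
$$\mathbb E_k\exp(\pm\eta X_k^\mu)\le\exp\big(\pm\eta\mathbb E_kX_k^\mu+\eta^2\mathbb E_k(X_k^\mu)^2\big).\tag{13}$$
Use the plus sign, Markov's inequality and a union bound over $\Pi$. With probability at least $1-\delta$, every $\mu$ satisfies
$$\sum_k(X_k^\mu-\mathbb E_kX_k^\mu)\le\eta\sum_k\mathbb E_k(X_k^\mu)^2+\Lambda/\eta.$$
On $\mathcal E$, Lemma A.4 then gives
$$\sum_kV_k^\mu\le\sum_kF_k^\mu\le\sum_kY_k^\mu+\Lambda/\eta.\tag{14}$$

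Let $Z_k=\sum_\mu p_k(\mu)\exp(\eta Y_k^\mu)$. The update rule gives $\prod_kZ_k\ge|\Pi|^{-1}\exp(\eta\sum_kY_k^\mu)$ for every $\mu$. The product $\prod_k(Z_k/\mathbb E_kZ_k)$ has mean one. So with probability at least $1-\delta$, every $\mu$ satisfies
$$\eta\sum_kY_k^\mu\le\Lambda+\sum_k\log\mathbb E_kZ_k.\tag{15}$$

On $\mathcal E$, (13) with the minus sign gives $\mathbb E_k\exp(\eta Y_k^\mu)\le\exp(\eta F_k^\mu+2\eta^2v_k^\mu)$. By Lemma A.4, this exponent lies in $[0,3\eta H]\subseteq[0,1]$. Therefore
$$\log\mathbb E_kZ_k\le\eta\langle p_k,F_k\rangle+2\eta^2H^2C+9\eta^2H^2.$$
Combine this with (14) and (15), and use $C\ge1$. ∎

## Appendix B: Proofs for Section 5

Let $\mathcal H_j$ consist of Player 1's random seed, all addresses, Player 1's observations before phase $j$, and $(i_{j'},\theta_{i_{j'},b_{j'}},\phi_{j'})$ for all $j'<j$. The target $i_j$ is independent of $(\mathcal H_j,\theta)$.

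**Lemma B.1.** *Given $\mathcal H_j$, the signs $\theta_{i,b}(e)$ are independent with means $\bar\theta_{i,b}(e)$. Given $\mathcal H_j$, $i_j$ and all rows other than $(i_j,b_j)$, the vector $\phi_j$ is uniform on $\{\pm1\}^d$. Moreover,*
$$\mathbb E\big[\phi_j(e)\theta_{i_j,b_j}(e)\mid\mathcal H_j,i_j\big]=1-|\bar\theta_{i_j,b_j}(e)|.$$

*Proof.* Write the likelihood of $\mathcal H_j$ given $\theta$ as a product in chronological order. Player 1's moves, the addresses and the targets contribute factors free of $\theta$. The exposures and the earlier draws (7) involve only exposed rows. So an unexposed sign $\theta_{i,b}(e)$ enters only through its pull outcomes. These contribute
$$\prod\big(1+\epsilon\omega\theta_{i,b}(e)\big)\ \propto\ \exp\big(\theta_{i,b}(e)W_{i,b}(e)\operatorname{artanh}\epsilon\big).$$
Bayes' rule gives the first claim.

Under the second conditioning, the pairs $(\theta_{i_j,b_j}(e),\phi_j(e))$ are therefore independent over $e$. Consider one pair $(\theta,\phi)$, and assume $\bar\theta\ge0$ by symmetry. By (7),
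$$\Pr(\theta=1,\phi=1)=\tfrac12,\qquad\Pr(\theta=-1,\phi=1)=0,\qquad\Pr(\theta\ne\phi)=\bar\theta/2.$$
Both remaining claims follow. ∎

**Lemma B.2.** *For every $j$, $\mathbb Ef_j(i_j)\ge0.96$.*

*Proof.* By Lemma B.1, $\mathbb Ef_j(i_j)=1-\frac1{Nd}\sum_{i,e}\mathbb E|\bar\theta_{i,b_j}(e)|$. Exposed rows contribute at most $M/N\le0.01$ to this average. For the other rows, $|\bar\theta_{i,b_j}(e)|\le2\epsilon|W_{i,b_j}(e)|$.

Let $n_{i,e}$ be the number of terms in $W_{i,b_j}(e)$. Given $\theta$, the quantity $W_{i,b_j}(e)-\epsilon\theta_{i,b_j}(e)n_{i,e}$ is a sum of martingale differences. Its second moment is at most $\mathbb En_{i,e}$. Hence
$$\mathbb E|W_{i,b_j}(e)|\le\sqrt{\mathbb En_{i,e}}+\epsilon\,\mathbb En_{i,e}.$$
The action $b_j$ is used for pulls in at most $\lceil M/B\rceil\le d$ phases, so $\sum_{i,e}n_{i,e}\le dT$. By Jensen's inequality, the unexposed rows contribute at most $2\epsilon\sqrt{T/N}+2\epsilon^2T/N\le0.03$. ∎

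**Lemma B.3.** *Let $I_k$ be the arm pulled by Player 1 in an episode $k$ of phase $j$, or $\varnothing$ if there is none. Then $\mathbb Ef_j(I_k)\le0.13$.*

*Proof.* We have
$$f_j(I_k)\le\mathbf 1\{I_k=i_j\}+\max\Big\{0,\max_{i\ne i_j}f_j(i)\Big\}.$$
Condition on $\mathcal H_j$, $i_j$ and the rows other than $(i_j,b_j)$. By Lemma B.1, each $f_j(i)$ with $i\ne i_j$ is then an average of $d$ independent uniform signs. So the maximum has expectation at most $\sqrt{2\log N/d}\le0.1$.

It remains to show $\Pr(I_k=i_j)\le0.03$. Now condition only on $(\mathcal H_j,\phi_j)$, which fixes Player 2's policy. By Lemma B.1, $i_j$ is still uniform. Let $\mathbb Q^\theta$ be the law of the trajectories of phase $j$ in the game $\theta$, when Player 2 uses this policy and Player 1 continues from its history. Let $\mathbb Q_0$ be the mixture of $\mathbb Q^\theta$ under the law of $\theta$ given $\mathcal H_j$. Let $\mathbb Q_i$ be the mixture under the law of $\theta$ given $(\mathcal H_j,\phi_j,i_j=i)$. Then $\mathbb Q_i$ is the true conditional law of the phase when $i_j=i$.

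By Lemma B.1, the two mixing laws have the same marginal outside row $(i,b_j)$. So they can be coupled to agree there. Changing that row changes the outcome law of one pull of $i$ by at most $2\epsilon\operatorname{artanh}\epsilon\le4\epsilon^2$ in KL divergence. Let $T_i$ count the pulls of $i$ in the phase. Joint convexity and the chain rule give
$$\mathrm{KL}(\mathbb Q_0\|\mathbb Q_i)\le4\epsilon^2\,\mathbb E_{\mathbb Q_0}T_i.$$
Since $\sum_iT_i\le T$, Pinsker's and Jensen's inequalities yield
$$\frac1N\sum_i\mathbb Q_i(I_k=i)\le\frac1N+\sqrt{\frac{2\epsilon^2T}N}\le0.03.\qquad∎$$

**Lemma B.4.** *There is a deterministic Markov policy $\mu^*$, determined by the targets and addresses, such that for each $j$, with probability at least $0.97$, it pulls $i_j$ against Player 2's policy of phase $j$.*

*Proof.* In test $t$ of block $g$, let $\mu^*$ continue exactly at the strings in $\{x_{j,g,t}:g_j=g\}$.

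The *route* of phase $j$ lies in block $g_j$ and has levels $t=0,\dots,\ell$. Its state at level $t$ consists of the first $t$ bits of $y_j$ and the last $\ell-t$ bits of $x_{j,g_j,J+1}$. At level $t<\ell$ the route prescribes bit $t+1$ of $y_j$ as Player 1's action. At level $\ell$, which is the pull step, it prescribes $a_j$. At each step and state lying on some route, let $\mu^*$ follow the route with the smallest index. Elsewhere it plays $0$.

Fix $j$. If $\mu^*$ reaches block $g_j$, it passes all the tests there. So it pulls $i_j$ unless one of the following two events occurs.

*The route of $j$ meets another route.* A given other route has the same block and the same state at a given level with probability $1/(2dG)$. So this event has probability at most $M(\ell+1)/(2dG)\le0.01$.

*Phase $j$ passes all tests of some block $g\ne g_j$.* A given block contains more than $d$ targets with probability at most $\binom MdG^{-d}\le(3M/(dG))^d\le2^{-d}$. Condition on all targets and on the addresses of the other phases. If $g\ne g_j$ contains at most $d$ targets, then each of its tests accepts a fixed set of at most half of the strings. The addresses of phase $j$ are independent and uniform, so they pass all $J$ tests with probability at most $2^{-J}$. This event therefore has probability at most $G2^{-d}+G2^{-J}\le0.02$, by $d\ge200\log N$ and the choice of $J$.

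The two probabilities sum to at most $0.03$. ∎
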